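# Learning an Optimal Assortment from a Single Batch: Random Price Floors Close the Offline–Online Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Zhong, Lu, Blanchet and Zhou found that unequal prices make offline assortment learning under the multinomial logit (MNL) model harder by a factor $\sqrt K$, where $K$ is the capacity. Online learning pays no such factor. We ask whether interaction with customers is needed to avoid it, and show that it is not. The seller can fix all $T$ assortments in advance, hiding from each customer the items priced below a random floor. Pessimistic rank-breaking then has sub-optimality $O(\sqrt{N\log N/T})$ on $N$ items, for every downward-closed constraint and with no bound on the attraction values. What matters is knowledge of prices: for capacities $K\le N/4$ and attractions at most one, the rate for designs that distinguish only $b$ price tiers is $\widetilde\Theta((1+\sqrt K/b)\sqrt{N/T})$. With a tuned floor distribution, one batch matches the minimax rate of fully adaptive policies on every matroid, up to logarithmic factors. Beyond matroids, adaptivity can help by a polynomial factor.

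## 1 Introduction

A seller who wants to learn a good assortment can adjust her offers after every customer, or she can work from a finished log. Under the MNL model, the known guarantees for the two approaches differ.

Suppose there are $N$ items and at most $K$ can be shown. Han et al. (2025) proved that if each optimal item appears $n$ times in the log, the minimax sub-optimality is $\widetilde\Theta(\sqrt{K/n})$ for equal prices and $\widetilde\Theta(K/\sqrt n)$ for general prices. Spreading $T$ displays evenly over the catalogue gives $n=TK/N$, and the two rates become $\sqrt{N/T}$ and $\sqrt{NK/T}$. Online algorithms attain $\sqrt{N/T}$ in both cases (Agrawal et al., 2019). Han et al. therefore regard the $\sqrt K$ gap as a feature of offline learning.

Their hard log fills every display with popular items that earn nothing. These decoys absorb most purchases and hide the demand for the useful items. An online learner finds the decoys and removes them. A seller who commits to her experiment in advance apparently cannot: an item is a decoy when its price is below the optimal revenue, and that revenue is unknown. This suggests the question of this paper:

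> *Does closing the $\sqrt K$ gap require interaction with customers, or can a log designed before the first customer arrives be as informative as an adaptive one?*

**Sufficiency of one batch.** Draw a balanced random assortment and a uniformly random price floor, and remove the items priced below the floor. On such a log, the Pessimistic Rank-Breaking (PRB) algorithm of Han et al. has sub-optimality at most
$$40\sqrt{N\log(4N/\delta)/T}$$
with probability $1-\delta$. The bound holds for every downward-closed constraint and every $T$. Unlike the online bounds in Table 1, it needs no bound on the attraction values.

**Necessity of prices.** Every single-batch design that ignores prices pays the factor $\sqrt K$. More generally, the rate with $b$ price tiers is $\widetilde\Theta((1+\sqrt K/b)\sqrt{N/T})$.

**Scope.** For some constraints adaptive policies beat $\sqrt{N/T}$. Without a capacity, for instance, trisection search attains $T^{-1/2}$ (Chen et al., 2021). We therefore compare the two protocols one constraint at a time. On every matroid, for $T\ge N\ge 2$,
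$$\text{single-batch minimax risk}\ \le\ C\log^3T\cdot\text{adaptive minimax risk}.$$
We also give a downward-closed constraint for which the ratio is $\widetilde\Omega(N^{1/8})$.

| | Data collection | Setting | Upper bound | Lower bound |
|---|---|---|---|---|
| Han et al. (2025) | balanced log | capacity, $v_i\le1$ | $\sqrt{NK/T}$ | — |
| Agrawal et al. (2019); Chen and Wang (2018) | adaptive | capacity, $v_i\le 1$ | $\sqrt{N/T}$ | $\sqrt{N/T}$ |
| Saha and Gaillard (2024) | adaptive | capacity, $v_i\le V$ | $\sqrt{\min(V,N)N/T}$ | — |
| **This paper** | one batch | downward-closed, any $v$ | $\sqrt{N/T}$ | — |
| **This paper** | one batch, $b$ tiers | capacity, $v_i\le1$ | $(1+\sqrt K/b)\sqrt{N/T}$ | same |
| **This paper** | one batch | matroid, any $v$ | $(1+\Delta)/\sqrt T$ | same, even for adaptive policies |

*Table 1. Rates up to logarithmic factors, for large $T$ and capacities $K\le N/4$. The adaptive rows report cumulative regret divided by $T$. The number $\Delta$ is the Euclidean distance from the all-ones vector to the matroid polytope.*

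These results have three practical consequences.

1. Under capacity or category limits, a seller who cannot update her displays loses only logarithmic factors in worst-case accuracy.
2. Item coverage is not the right objective when designing a log. The floor can only lower the coverage numbers, yet it improves the worst-case rate by $\sqrt K$.
3. Coarse price information is enough. About $\sqrt K$ tiers are necessary and sufficient to reach the online rate.

## 2 Related Work

**Offline assortment learning.** Dong et al. (2023) introduced pessimism to this problem. Han et al. (2025) reduced the data requirement to item coverage and identified the $\sqrt K$ gap. Lu et al. (2026) found the same gap for robust assortments. These works take the log as given. Their lower bounds concern the worst log with a given coverage, so they are consistent with our results.

**Adaptive assortment learning.** In addition to the regret bounds in Table 1, Yang (2021) finds an $\varepsilon$-optimal assortment with $\widetilde O(NK+N/\varepsilon^2)$ customers when $v_i\le1$. His method avoids extra factors of $K$ by adaptively eliminating and regrouping items. Price thresholds go back to the revenue-ordered assortments of Talluri and van Ryzin (2004). Rusmevichientong et al. (2010) and Chen et al. (2021) search over thresholds sequentially, whereas we draw them at random and pool the observations. Our adaptive lower bound perturbs attraction values as in Chen and Wang (2018).

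**Assortment experiments.** Lee and Oh (2026) use optimal designs to obtain gap-dependent guarantees in linear MNL bandits. Yu et al. (2026) give non-adaptive designs for choice estimation and nest identification. Ahmadnejadsaein et al. (2026) study minimax regret when the number of distinct experimental assortments is limited, and they also round revenues. Chierichetti et al. (2026) learn all choice probabilities of an MNL model, and their non-adaptive method needs about $N$ times more queries than their adaptive one. We know of no earlier result showing that a single batch attains the adaptive rate for capacitated revenue maximization.

## 3 Problem Formulation

**Model.** Item $i\in[N]$ has a known price $r_i\in[0,1]$ and an unknown attraction $v_i\in[0,\infty)$. Write $x(S)=\sum_{i\in S}x_i$. A customer shown $S$ buys $i\in S$ with probability $v_i/(1+v(S))$, and otherwise chooses the no-purchase option $0$. The expected revenue is $R(S;r,v)=\sum_{i\in S}r_iv_i/(1+v(S))$. We often use the standard identity
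$$\sum_{i\in S}(r_i-\theta)v_i-\theta=(1+v(S))\,\big(R(S;r,v)-\theta\big),\qquad\theta\in\mathbb R. \tag{1}$$

The feasible assortments form a family $\mathcal F$ that contains all singletons and is closed under taking subsets. Let $R^\star=\max_{S\in\mathcal F}R(S;r,v)$ and $\mathrm{SubOpt}(S)=R^\star-R(S;r,v)$.

**Protocols.** A policy shows $S_1,\dots,S_T\in\mathcal F$, observes choices $i_1,\dots,i_T$, and returns $\widehat S\in\mathcal F$. Let $\mathbb G_b=\{0,\frac1b,\dots,\frac{b-1}b\}$, and let $r^{(b)}$ be $r$ rounded down to $\mathbb G_b$.

- An *adaptive* policy may choose $S_t$ using earlier choices.
- A *single-batch* policy draws $S_1,\dots,S_T$ before seeing any choice.
- A single-batch policy *uses $b$ tiers* if the law of $(S_1,\dots,S_T)$ depends on $r$ only through $r^{(b)}$.

The output $\widehat S$ may always use exact prices. The letters $c$ and $C$ denote positive absolute constants.

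**Balanced marginals.** Let $P$ be the convex hull of the indicator vectors of $\mathcal F$, and let $\pi$ maximize $\sum_i\log\pi_i$ over $P$. As in Kiefer and Wolfowitz (1960), first-order optimality gives
$$\sum_{i\in S}1/\pi_i\le N\qquad\text{for all }S\in\mathcal F. \tag{2}$$
For a matroid with rank function $\mathrm{rk}$, put
$$\Delta=\|\mathbf 1-\pi\|_2,\qquad \nu(U)=|U|-\mathrm{rk}(U),\qquad \nu_0=\nu([N]).$$
Lemma B.1 shows that $\Delta$ is the distance from $\mathbf 1$ to $P$ and that $\nu_0\le\Delta\sqrt N$. Under capacity $K$, we have $\pi_i=K/N$ and $\Delta=(N-K)/\sqrt N$.

## 4 Algorithms and Theoretical Results

### 4.1 Random Price Floors

Fix an integer $m\ge1$ and a distribution $\rho$ on $\mathbb G_m$. Steps 2–4 below are PRB, with the confidence bounds written in square-root form.

**Algorithm 1 (Floored PRB).** Let $L=\log(4N/\delta)$.

1. Independently for each $t\le T$, draw $B_t\in\mathcal F$ with $\mathbb P(i\in B_t)=\pi_i$ and an independent floor $X_t\sim\rho$. Show $S_t=\{i\in B_t:r_i\ge X_t\}$.
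2. Count $A_i=\#\{t:i_t=i\}$ and $Z_i=\#\{t:i\in S_t,\ i_t=0\}$.
3. Set $\underline v_i=(\sqrt{A_i}-\sqrt L)_+^2\big/(\sqrt{Z_i}+\sqrt L)^2$.
4. Return an inclusion-minimal maximizer of $R(S;r,\underline v)$ over $\mathcal F$.

Write $\gamma=1/m$ and $\bar r=r^{(m)}$, and let $\bar R^\star\ge R^\star-\gamma$ be the optimal revenue at prices $\bar r$. Let $q_i=\mathbb P(i\in S_t,\ i_t=0)$, so that $\mathbb P(i_t=i)=v_iq_i$. For a threshold $\theta\in\mathbb G_m$, define
$$E_\theta=\{i:\bar r_i>\theta\},\qquad \mu_i=\bar r_i-\theta,\qquad \kappa_i=\pi_i\sum_{\theta<x\le\bar r_i}\rho(x)(x-\theta).$$
Every $i\in E_\theta$ has margin $\mu_i\ge\gamma$. The next lemma says that items above a floor cannot hide one another much, because otherwise they would earn more than the optimum.

**Lemma 4.1 (Floor lemma).** *Let $\theta\in\mathbb G_m$ with $0<\theta\le\bar R^\star$. There are $\lambda\ge1$ and a feasible $S^\circ\subseteq E_\theta$ such that*
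$$\sum_{i\in S^\circ}\mu_iv_i=\lambda\theta\qquad\text{and}\qquad\lambda q_i\ge\kappa_i\quad\text{for all }i\in E_\theta.$$

*Proof.* Let $S^\circ$ maximize $\sum_{i\in S}\mu_iv_i$ over feasible $S\subseteq E_\theta$, and call the maximum $\lambda\theta$. By (1), $\lambda\ge1$. If $X_t=x>\theta$, every displayed item has margin at least $x-\theta$. Hence
$$(x-\theta)(1+v(S_t))\le x-\theta+\lambda\theta\le\lambda.$$
The no-purchase probability is therefore at least $(x-\theta)/\lambda$. Average over the displays with $i\in B_t$ and $\theta<X_t\le\bar r_i$. ∎

For a uniform floor, $\kappa_i\ge\pi_i\mu_i^2/2$. The estimation error for item $i$ thus grows like $1/\mu_i$, but identity (1) multiplies that error by $\mu_i$. The two factors cancel, wherever the unknown optimal revenue lies.

### 4.2 Tuned Floors for Matroids

When $\Delta\ll\sqrt N$, most items can be offered together, and the difficulty is to choose the few to leave out. The floor should then favor the prices at which these decisions arise. For $z\in\mathbb R_+^N$ and $U\subseteq[N]$, define
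$$g(z)=z([N])-\max_{S\in\mathcal F}z(S),\qquad \Phi(U)=\max\{2g(z)-\|z\|_2^2:\ z\ge0,\ \mathrm{supp}\,z\subseteq U\}.$$
Both $\Phi$ and $\nu$ are nondecreasing and vanish at $\emptyset$. Also $\Phi([N])\le\Delta^2$, because $g(z)\le\langle\mathbf 1-\pi,z\rangle\le\Delta\|z\|_2$. By telescoping, there is a probability distribution $s$ on $\mathbb G_m$ such that, for all grid points $x>0$,
$$\Phi(E_{x-\gamma})-\Phi(E_x)\le2\Delta^2s(x),\qquad \nu(E_{x-\gamma})-\nu(E_x)\le2\nu_0\,s(x). \tag{3}$$

**Algorithm 2 (Select and test).** For $T\ge2$, let $n=\lfloor T/2\rfloor$, $L=\log(6NT/\delta)$, and
$$\gamma_0=\frac{256(1+\Delta)L^2}{\sqrt n}+\frac{1024\,\nu_0L^3}{n},\qquad m=\max\{1,\lfloor1/\gamma_0\rfloor\}.$$

1. Collect data as in Algorithm 1, with $\rho(x)\propto\sum_ys(y)/(1+m|x-y|)$.
2. Compute $A_i,Z_i$ from the first $n$ customers, and sales counts $A_i'$ from the next $n$.
3. For each positive $\theta\in\mathbb G_m$ and each $i\in E_\theta$, set
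$$M_i=\max\{n\kappa_i,(\sqrt{Z_i}+\sqrt L)^2\},\qquad \underline u_i=\frac{(\sqrt{A_i}-\sqrt L)_+^2}{M_i},\qquad \omega_i=(\mu_i+4\gamma)\underline u_i.$$
Let $\widehat S_\theta$ be a base of $E_\theta$ of maximum $\omega$-weight.
4. Accept $\theta$ if $\sum_{i\in\widehat S_\theta}(\mu_i+5\gamma)A_i'/M_i\ge\theta-4\gamma$.
5. Return $\widehat S_\theta$ for the largest accepted $\theta$, or $\emptyset$ if there is none.

The two halves of the data come from the same design, so this is a single-batch policy.

### 4.3 Theoretical Results

**Theorem 4.2 (One batch attains the online rate).** *Run Algorithm 1 with $m=\max\{1,\lfloor\sqrt{T/(8NL)}\rfloor\}$ and $\rho$ uniform. For all $\mathcal F$, $r$, $v$ and $T$, with probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\widehat S)\le40\sqrt{N\log(4N/\delta)/T}.$$

The proof is in Appendix A.1. The next two theorems determine the value of price information.

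**Theorem 4.3 (Upper bound with $b$ tiers).** *Consider capacity $K$, and let $b\ge1$ be a power of two. For suitable $m$ and $\rho$, Algorithm 1 uses $b$ tiers and satisfies, for all $r,v\in[0,1]^N$, with probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\widehat S)\le112\,(1+\sqrt K/b)\sqrt{N\log(4N/\delta)/T}.$$

**Theorem 4.4 (Lower bound with $b$ tiers).** *Consider capacity $K\le N/4$, and let $T\ge NK$. For every single-batch policy using $b$ tiers, there are $r,v\in[0,1]^N$ with*
$$\mathbb E\,\mathrm{SubOpt}(\widehat S)\ge c\,(1+\sqrt K/b)\sqrt{N/T}.$$

The proofs are in Appendix A.2 and Section 5.2. The case $b=1$ shows that the gap of Han et al. affects every price-blind design.

**Theorem 4.5 (Upper bound on matroids).** *For every matroid $\mathcal F$ and all $r,v$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\widehat S)\le C\Big(\frac{(1+\Delta)L^2}{\sqrt T}+\frac{\nu_0L^3}{T}\Big),\qquad L=\log(6NT/\delta).$$

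**Theorem 4.6 (Lower bound on matroids).** *Let $\mathcal F$ be a matroid and $T\ge N\ge2$. For every adaptive policy, there are $r,v\in[0,1]^N$ with $\mathbb E\,\mathrm{SubOpt}(\widehat S)\ge c(1+\Delta)/\sqrt T$.*

The proofs are in Appendix A.3 and Section 5.3. Take $\delta=1/T$ and use $\nu_0\le\Delta\sqrt T$. The two theorems then show that, on every matroid, adaptivity improves the minimax risk over $(r,v)$ by at most a factor $C\log^3T$. The matroid assumption cannot be dropped.

**Theorem 4.7 (Separation beyond matroids).** *For infinitely many $N$, there is a downward-closed family with the following properties for all $T\ge N$.*

1. *Some adaptive policy has $\mathbb E\,\mathrm{SubOpt}\le C\log^3T/\sqrt T$ for all $r,v$.*
2. *Every single-batch policy has $\mathbb E\,\mathrm{SubOpt}\ge cN^{1/8}/\sqrt{T\log N}$ for some $r,v\in[0,1]^N$.*

The proof is in Appendix C.

## 5 Proof of Lower Bound Results

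Let $p$ and $p'$ be the choice distributions on $S$ under $v$ and $v'$. Applying $\log x\le x-1$ to each logarithm gives
$$\mathrm{KL}(p\|p')=\frac{\sum_{i\in S}v_i\log(v_i/v_i')}{1+v(S)}+\log\frac{1+v'(S)}{1+v(S)}\le\frac1{1+v(S)}\sum_{i\in S:\,v_i\ne v_i'}\frac{(v_i-v_i')^2}{v_i'}. \tag{4}$$

### 5.1 Construction of the Hard Instances

Fix a matroid and set all prices to one. Let $\bar v_i$ and $\epsilon_i$ be nonnegative nonincreasing functions of $\pi_i$, with $\sum_i\bar v_i\pi_i=\frac12$ and $\epsilon_i\le\bar v_i/2$. Draw independent $\xi_i\sim\mathrm{Bernoulli}(\pi_i)$ and put
$$v_i=\bar v_i+\epsilon_i(\xi_i-\pi_i).$$
For a random feasible set $\widehat S$, let
$$\tau_i=\mathbb P(i\in\widehat S\mid\xi_i=1)-\mathbb P(i\in\widehat S\mid\xi_i=0),$$
with $\tau_i=0$ if $\pi_i=1$. The following lemma is proved in Appendix B.

**Lemma 5.1.** *All attractions lie in $[0,\frac34]$, and*
$$\mathbb E\,\mathrm{SubOpt}(\widehat S)\ge\frac14\sum_i\epsilon_i\pi_i(1-\pi_i)\Big(\frac14-\tau_i\Big).$$

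### 5.2 Hiding Decoys from the Design: Proof of Theorem 4.4

The term $\sqrt{N/T}$ follows from Theorem 4.6, since $\Delta\ge\frac34\sqrt N$. We prove the other term.

Form $N'=\lfloor N/2\rfloor\ge2K$ pairs of items, and give a leftover item zero price and attraction. Independently in each pair, choose one item uniformly to be a *decoy*, with price $0$ and attraction $1$. Its partner is *live*, with price $1/(2b)$. Then $r^{(b)}=0$, so the displays are independent of the decoy pattern.

On the live items, use the construction of Section 5.1 with
$$\pi_i=\frac K{N'},\qquad\bar v_i=\frac1{2K},\qquad\epsilon_i=\epsilon=\frac1{16}\sqrt{\frac{N'}{KT}}\le\frac1{4K}.$$
Removing zero-price items from $\widehat S$ cannot lower its revenue, so we may assume that $\widehat S$ contains only live items.

Let $S_t$ contain $\ell_t$ live items and $d_t$ decoys. Suppose it contains $f$ full pairs and meets $h$ other pairs. Then $(\ell_t,d_t)=(f+Y,f+h-Y)$ with $Y\sim\mathrm{Bin}(h,\frac12)$, and
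$$\mathbb E\frac{\ell_t}{1+d_t}\le1+\mathbb E\frac Y{1+h-Y}=2-2^{-h}\le2.$$

Fix the displays and the decoy pattern. By (4), flipping $\xi_i$ changes the law of the data by a divergence of at most $4K\epsilon^2\sum_t\mathbf 1\{i\in S_t\}/(1+d_t)$. Averaged over displays, patterns and live items, this is at most $8K\epsilon^2T/N'=1/32$. By the inequalities of Pinsker and Jensen, the average of $\tau_i$ is at most $1/8$.

Apply Lemma 5.1 conditionally on the pattern, with revenues scaled by $1/(2b)$. This gives
$$\mathbb E\,\mathrm{SubOpt}(\widehat S)\ge\frac1{2b}\cdot\frac14\cdot\frac{\epsilon K}2\cdot\frac18\ge\frac cb\sqrt{\frac{NK}T}.\qquad∎$$

### 5.3 Adaptive Policies on Matroids: Proof of Theorem 4.6

**The case $\Delta\ge\frac12$.** In Section 5.1, take
$$\bar v_i=\frac{(1-\pi_i)^2}{2\pi_i\Delta^2},\qquad \epsilon_i=\frac{1-\pi_i}{16\pi_i\Delta\sqrt T}\,\mathbf 1\Big\{1-\pi_i\ge\frac\Delta{\sqrt{2N}}\Big\}.$$
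Since $T\ge N$, we have $\epsilon_i\le\bar v_i/2$. The items removed by the indicator contribute at most half of $\Delta^2$, so
$$\Gamma:=\sum_i\epsilon_i\pi_i(1-\pi_i)\ge\frac{\Delta}{32\sqrt T}.$$

Let $Tx_i$ be the expected number of displays of item $i$ under the prior. Then $x\in P$. Conditional on the likelier value of $\xi_i$, the expected number is at most $2Tx_i$. Suppose $\epsilon_i>0$. By (4), each display of $i$ contributes at most $2\epsilon_i^2/\bar v_i=1/(64\pi_iT)$ to the divergence caused by flipping $\xi_i$.

Apply the chain rule under the likelier value, with the other coordinates of $\xi$ fixed. The inequalities of Pinsker and Jensen give
$$\tau_i\le\tfrac18\sqrt{x_i/\pi_i}\le\tfrac1{16}(1+x_i/\pi_i).$$
Lemma B.1(b) gives $\sum_i\epsilon_i(1-\pi_i)x_i\le\Gamma$. Hence $\sum_i\epsilon_i\pi_i(1-\pi_i)\tau_i\le\Gamma/8$, and Lemma 5.1 bounds the risk below by $\Gamma/32$.

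**The case $\Delta<\frac12$.** The set $\{1,2\}$ is feasible, since otherwise $\pi_1+\pi_2\le1$ and $\Delta^2\ge\frac12$. We use a two-point instance like that of Agrawal et al. (2019). Let
$$r_1=1,\quad r_2=\tfrac13,\quad v_1=\tfrac12\pm\epsilon,\quad v_2=1,\qquad \epsilon=\frac1{8\sqrt T},$$
and set the other attractions to zero. Then
$$R(\{1\})-R(\{1,2\})=\frac{\pm2\epsilon}{3(1+v_1)(2+v_1)},$$
so the wrong decision about item 2 costs at least $\epsilon/8$. By (4), the two instances have divergence at most $16T\epsilon^2=\frac14$. Under one of them, the decision is wrong with probability at least $\frac14$. ∎

## 6 Conclusion

The $\sqrt K$ gap comes from logs that ignore prices, and removing it does not require feedback. A random price floor recovers the online rate in one batch, and a tuned floor does so on every matroid. Our guarantees concern the assortment returned at the end, not the revenue earned during the experiment. We have not optimized constants or logarithmic factors. It remains open to describe all downward-closed constraints for which one batch suffices.

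## Appendix A. Proof of Upper Bound Results

For a binomial variable $Y$ with mean $a$, the Chernoff exponent satisfies $y\log(y/a)-y+a\ge(\sqrt y-\sqrt a)^2$. Hence $\mathbb P(|\sqrt Y-\sqrt a|>\sqrt L)\le2e^{-L}$. For counts based on $n$ customers, it follows that with probability at least $1-4Ne^{-L}$,
$$|\sqrt{A_i}-\sqrt{nv_iq_i}|\le\sqrt L\quad\text{and}\quad|\sqrt{Z_i}-\sqrt{nq_i}|\le\sqrt L\qquad\text{for all }i. \tag{5}$$

Let $\theta^\star$ be the largest point of $\mathbb G_m$ not exceeding $\bar R^\star$. Then $\theta^\star\ge R^\star-2\gamma$. If $\theta^\star=0$, every output has sub-optimality at most $2\gamma$ and the bounds below hold. We therefore assume $\theta^\star>0$, and take $\lambda$ and $S^\circ$ from Lemma 4.1 at $\theta^\star$.

**Proposition A.1.** *Suppose that, at $\theta^\star$, $\lambda q_i\ge\pi_i\mu_i^2/H$ for all $i\in S^\circ$, and that $4HNL/T\le\gamma^2$. Then Algorithm 1 has $\mathrm{SubOpt}(\widehat S)\le7\gamma$ with probability at least $1-\delta$.*

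*Proof.* Work on the event (5) with $n=T$. On this event $\underline v\le v$.

Let $\widehat R=R(\widehat S;r,\underline v)$. By (1) and the minimality of $\widehat S$, each of its items has $r_i>\widehat R$. Another use of (1) gives $R(\widehat S;r,v)\ge\widehat R$. This is the monotonicity argument of Agrawal et al. (2019) and Han et al. (2025). It remains to show that $\widehat R\ge\theta^\star-5\gamma$.

For $i\in S^\circ$, put
$$y_i=\sqrt{\underline v_i},\qquad e_i=2\sqrt{L/(T\lambda q_i)},\qquad\eta_i=\mu_ie_i.$$
By (2), $\sum_{i\in S^\circ}\eta_i^2\le\gamma^2$. From (5),
$$\sqrt{Tv_iq_i}\le y_i(\sqrt{Z_i}+\sqrt L)+2\sqrt L\le y_i\sqrt{Tq_i}+2\sqrt L\,(1+y_i).$$
Dividing by $\sqrt{T\lambda q_i}$ and using $\lambda\ge1$ gives $\sqrt{v_i/\lambda}\le y_i+e_i(1+y_i)$. Square this and use $\eta_i\le\gamma\le\mu_i$:
$$\frac{\mu_iv_i}\lambda\le\mu_iy_i^2+2\eta_iy_i(1+y_i)+\frac{2\eta_i^2}\gamma(1+y_i^2)\le(\mu_i+5\gamma)\underline v_i+\frac{3\eta_i^2}\gamma.$$
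Summing over $S^\circ$ gives $\theta^\star\le\sum_{i\in S^\circ}(\mu_i+5\gamma)\underline v_i+3\gamma$. By (1), $\widehat R\ge R(S^\circ;\bar r,\underline v)\ge\theta^\star-5\gamma$. ∎

### A.1 Proof of Theorem 4.2

The bound is trivial if $T<8NL$. Otherwise $\sqrt{8NL/T}\le\gamma\le2\sqrt{8NL/T}$. If $\mu_i=k\gamma$, then
$$\kappa_i=\pi_i\gamma^2(1+\dots+k)\ge\pi_i\mu_i^2/2.$$
Lemma 4.1 and Proposition A.1, with $H=2$, give the bound $14\sqrt{8NL/T}\le40\sqrt{NL/T}$. ∎

### A.2 Proof of Theorem 4.3

Let $H=16(1+K/b^2)$. The bound is trivial if $T<4HNL$. Otherwise, let $m$ be the largest power of two with $m^2\le T/(4HNL)$. Let $\rho$ put mass $\frac12$ at $0$ and spread the rest uniformly over $\mathbb G_{\min(b,m)}$. This design uses $b$ tiers. We check the hypothesis of Proposition A.1 in three cases.

- If $b\ge m$, then $\kappa_i\ge\pi_i\mu_i^2/4$, as in Appendix A.1.
- If $b<m$ and $\mu_i\ge2/b$, the interval $(\theta^\star+\mu_i/2,\bar r_i]$ contains at least $b\mu_i/4$ points of $\mathbb G_b$. Each has mass $1/(2b)$, so $\kappa_i\ge\pi_i\mu_i^2/16$.
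- If $b<m$ and $\mu_i<2/b$, the displays with floor $0$ give $q_i\ge\pi_i/(2+2K)\ge\pi_i\mu_i^2b^2/(16K)$.

Thus $\mathrm{SubOpt}(\widehat S)\le7/m\le28\sqrt{HNL/T}$, which implies the theorem. ∎

### A.3 Proof of Theorem 4.5

We prove that $\mathrm{SubOpt}(\widehat S)\le16\gamma_0$. We may assume $\gamma_0\le1$, so that $\gamma_0\le\gamma\le2\gamma_0$ and $m\le T$.

**Step 1: what the floor guarantees.** The normalizing constant of $\rho$ is at most $2(1+\log m)\le2L$. Thus $\rho(x)\ge\gamma/(2L)$ for every grid point $x$.

Fix $\theta$ and $i\in E_\theta$, with $\mu_i=k\gamma$. Grid points $x\in(\theta,\bar r_i]$ and $y\in(\theta,\theta+2\mu_i]$ satisfy $1+m|x-y|\le2k$. For such $x$, we get $\rho(x)\ge s((\theta,\theta+2\mu_i])/(4kL)$. The two bounds on $\rho$ give
$$\kappa_i\ge\frac{\pi_i\mu_i^2}{4L}\qquad\text{and}\qquad\kappa_i\ge\frac{\pi_i\mu_i\,s((\theta,\theta+2\mu_i])}{8L}. \tag{6}$$

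Put $e_i=2\sqrt{L/(n\kappa_i)}$ and $\eta_i=\mu_ie_i$. Then $\eta_i^2\le16L^2/(n\pi_i)$. By Lemma B.1(c),
$$\eta_i\le\frac\gamma5\quad(i\in E_\theta),\qquad\sum_{i\in S:\,\pi_i\le1/2}\eta_i^2\le\frac{\gamma^2}{25}\quad(S\subseteq E_\theta\text{ feasible}). \tag{7}$$

Condition on the first half of the data, and assume (5). Define $u_i=nv_iq_i/M_i$. Since $M_i\ge\max\{nq_i,n\kappa_i\}$,
$$\underline u_i\le u_i\le v_i\qquad\text{and}\qquad\sqrt{u_i}\le\sqrt{\underline u_i}+e_i. \tag{8}$$

**Step 2: the test is accurate.** Let $Y_\theta=\sum_{i\in\widehat S_\theta}(\mu_i+4\gamma)u_i$. The test statistic is a sum of $n$ independent nonnegative terms, and its mean is $Y_\theta+\gamma u(\widehat S_\theta)$. By (7), each term is at most
$$\max_i\frac{6\mu_i}{n\kappa_i}\le\frac{3\gamma}{50L},$$
and the variance of the sum is at most
$$\sum_{i\in\widehat S_\theta}\frac{36\mu_i^2u_i}{n\kappa_i}\le\frac{9\gamma^2u(\widehat S_\theta)}{25L}.$$
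By Bernstein's inequality, the statistic is within $\gamma(1+u(\widehat S_\theta))$ of its mean, except with probability $2e^{-L}$. The total failure probability, including (5), is at most $(4N+2m)e^{-L}\le\delta$. Outside the failure event, two statements hold for every $\theta$.

- If $Y_\theta\ge\theta-3\gamma$, then $\theta$ is accepted.
- If $\theta$ is accepted, then $\sum_{i\in\widehat S_\theta}(\mu_i+6\gamma)v_i\ge\theta-5\gamma$. By (1), $R(\widehat S_\theta;r,v)\ge\theta-6\gamma$.

It therefore suffices to prove $Y_{\theta^\star}\ge\theta^\star-3\gamma$. The output then has revenue at least $\theta^\star-6\gamma\ge R^\star-8\gamma$.

**Step 3: the selected base is good.** Fix $\theta=\theta^\star$, and write $B=\widehat S_\theta$ and $Y=Y_\theta\ge\omega(B)$. Lemma 4.1 and (5) give $M_i\le n\lambda q_i(1+e_i)^2$. Since $e_i\le1$,
$$\theta=\sum_{i\in S^\circ}\frac{\mu_iv_i}\lambda\le\sum_{i\in S^\circ}\mu_i(1+e_i)^2u_i\le\sum_{i\in S^\circ}(\mu_i+3\gamma)u_i. \tag{9}$$
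For $i\in S^\circ\setminus B$, put $\beta_i=\eta_i^2/\mu_i$. From (8) and $\mu_i+3\gamma\le4\mu_i$,
$$(\mu_i+3\gamma)u_i\le(\mu_i+3\gamma)\underline u_i+8\eta_i\sqrt{\underline u_i}+4\beta_i\le\omega_i+\min\Big\{\frac{20\eta_i^2}\gamma,\ 8\sqrt{\beta_i\omega_i}+4\beta_i\Big\}. \tag{10}$$
Call the minimum the *excess* of item $i$. By (7), the items with $\pi_i\le\frac12$ have total excess at most $\gamma$.

Divide the remaining items into the bands
$$G_\ell=\{i\in S^\circ\setminus B:\ \pi_i>\tfrac12,\ \ 2^{\ell-1}\gamma<\mu_i\le2^\ell\gamma\},\qquad0\le\ell\le\lceil\log_2m\rceil.$$
There are at most $2L$ bands. Let $\sigma_\ell=s((\theta,\theta+2^\ell\gamma])$. Apply Lemma B.2 with $E=E_\theta$ and $U=\{i:\bar r_i>\theta+2^\ell\gamma\}$, and telescope (3). This gives
$$|G_\ell|\le2\nu_0\sigma_\ell,\qquad\sum_{i\in G_\ell}\sqrt{\omega_i}\le2\Delta\sqrt{Y\sigma_\ell}.$$
If $\sigma_\ell=0$, the band is empty. Otherwise, the second bound in (6) gives $\beta_i\le64L^2/(n\sigma_\ell)$ on $G_\ell$. The factor $\sigma_\ell$ cancels, and the band has total excess at most
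$$128L\Delta\sqrt{Y/n}+512L^2\nu_0/n.$$
All bands together therefore have excess at most $\gamma\sqrt Y+\gamma$.

Finally, the optimality of $B$ gives
$$\omega(S^\circ\setminus B)\le\omega(B\setminus S^\circ)\le\sum_{i\in B\setminus S^\circ}(\mu_i+4\gamma)u_i.$$
Together with (9) and (10), this yields $\theta\le Y+\gamma\sqrt Y+2\gamma$. If $Y\le1$, it follows that $Y\ge\theta-3\gamma$. If $Y>1$, the same inequality is immediate. ∎

## Appendix B. Proof of Auxiliary Results

We use Edmonds' (1970) description of the matroid polytope, $P=\{x\ge0:x(U)\le\mathrm{rk}(U)\text{ for all }U\}$. Call $U$ *tight* if $\pi(U)=\mathrm{rk}(U)$. By submodularity, tight sets are closed under union and intersection. Part (a) below is the structure theorem of Fujishige (1980), and we include its short proof.

**Lemma B.1.** *For a matroid, the following hold.*

*(a) Every set $\{i:\pi_i\le t\}$ is tight.*

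*(b) If $\phi\ge0$ is nonincreasing and $x\in P$, then $\sum_i\phi(\pi_i)x_i\le\sum_i\phi(\pi_i)\pi_i$.*

*(c) The point $\pi$ is the Euclidean projection of $\mathbf 1$ onto $P$, and $\nu_0\le\Delta\sqrt N$. Every feasible $S$ satisfies $\sum_{i\in S:\,\pi_i\le1/2}1/\pi_i\le4\Delta^2$.*

*Proof.* Each item $i$ lies in a tight set, since otherwise $\pi_i$ could be increased. Let $U_i$ be the smallest one. For $j\in U_i$, moving a little mass from $j$ to $i$ stays in $P$, so optimality forces $\pi_j\le\pi_i$. Thus $\{i:\pi_i\le t\}$ is a union of sets $U_i$, which proves (a).

For (b), write the vector $(\phi(\pi_i))_i$ as a nonnegative combination of indicators of the sets in (a).

For (c), the choice $\phi(t)=1-t$ gives the projection inequality $\langle\mathbf 1-\pi,x-\pi\rangle\le0$. Tightness of $[N]$ gives $\nu_0=\sum_i(1-\pi_i)\le\Delta\sqrt N$. The choice $\phi(t)=\mathbf 1\{t\le\frac12\}/t$ bounds the last sum by $\#\{i:\pi_i\le\frac12\}\le4\Delta^2$. ∎

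**Lemma B.2.** *Let $U\subseteq E\subseteq[N]$, and let $B$ be a maximum-weight base of $E$ for weights $\omega\ge0$. If $G\subseteq E\setminus(B\cup U)$ is feasible, then*
$$|G|\le\nu(E)-\nu(U),\qquad\Big(\sum_{i\in G}\sqrt{\omega_i}\Big)^2\le2\,\omega(B)\,\big(\Phi(E)-\Phi(U)\big).$$

*Proof.* The first bound follows from $|E\setminus B|=\nu(E)$ and $|U\setminus B|\ge\nu(U)$.

The greedy algorithm gives $g(z)=\int_0^\infty\nu(\{i:z_i>t\})\,dt$. Since $\nu$ is nondecreasing and supermodular, $g$ is nondecreasing, positively homogeneous, and satisfies
$$g(y\vee z)+g(y\wedge z)\ge g(y)+g(z).$$

Let $z_i=\sqrt{\omega_i}$ on $B\cup G$, and $z_i=0$ elsewhere. As $G$ is feasible, $\|z\|_2^2\le2\omega(B)$. Optimality of a base depends only on the order of the weights. So $B$ is optimal in $E$ for the weights $\sqrt\omega$, and hence for $z$. Thus $g(z)=z(G)$. Moreover $g(z\mathbf 1_U)=0$, because $z\mathbf 1_U$ is supported on $B$.

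Let $y$ attain $\Phi(U)$, and let $t\ge0$. Since $y\wedge tz\le tz\mathbf 1_U$, we have $g(y\wedge tz)=0$. Therefore
$$\Phi(E)\ge2g(y\vee tz)-\|y\vee tz\|_2^2\ge\Phi(U)+2t\,z(G)-t^2\|z\|_2^2.$$
Maximizing over $t$ proves the second bound. ∎

**Proof of Lemma 5.1.** By Lemma B.1(b), $\bar v(S)\le\frac12$ for every feasible $S$. Hence $v(S)\le\frac34$. The function $w/(1+w)$ has slope at least $\frac14$ on this range, so
$$\mathrm{SubOpt}(\widehat S)\ge\tfrac14\big(\max_{S\in\mathcal F}v(S)-v(\widehat S)\big).$$
The covariance of $\xi_i$ and $\mathbf 1\{i\in\widehat S\}$ is $\pi_i(1-\pi_i)\tau_i$. Thus $\mathbb E\,v(\widehat S)\le\frac12+\sum_i\epsilon_i\pi_i(1-\pi_i)\tau_i$. It remains to prove that
$$\mathbb E\max_{S\in\mathcal F}v(S)\ge\frac12+\frac14\sum_i\epsilon_i\pi_i(1-\pi_i). \tag{11}$$

For each value $p$ taken by $\pi$, let $C_p=\{i:\pi_i=p\}$. Form a matroid $\mathcal M_p$ on $C_p$ by restricting to $\{\pi_i\le p\}$ and contracting $\{\pi_i<p\}$. By Lemma B.1(a), each $U\subseteq C_p$ has rank at least $p|U|$ in $\mathcal M_p$, with equality for $U=C_p$. So the constant vector $p$ lies in the base polytope of $\mathcal M_p$. A union of one base from each $\mathcal M_p$ is feasible and has $\bar v$-weight $\frac12$.

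We use the correlation-gap inequality (Calinescu et al., 2007): if $x$ lies in a matroid polytope, and a random set contains each $i$ independently with probability $x_i$, then its expected rank is at least $(1-1/e)\sum_ix_i$.

Suppose $p\le\frac12$. Choose a base $B_p$ of $\mathcal M_p$ containing as many items with $\xi_i=1$ as possible. Then
$$\mathbb E\sum_{i\in B_p}(\xi_i-p)\ge(1-1/e-p)\,p\,|C_p|\ge\tfrac14p(1-p)|C_p|.$$

Suppose $p>\frac12$. Apply the same argument to the dual matroid, with the variables $1-\xi_i$ and the constant vector $1-p$. Let $B_p$ be the complement of the resulting dual base. Since $\mathbb E\sum_{i\in C_p}(\xi_i-p)=0$, the lower bound $\frac14p(1-p)|C_p|$ holds again.

As $\epsilon_i$ is constant on each $C_p$, the set $\bigcup_pB_p$ proves (11). ∎

## Appendix C. Proof of the Separation (Theorem 4.7)

Let $k\ge2$ be even. There are $h=k^2$ departments, each with $k^2$ *premium* items and $2k$ *cheap* items. Thus $N=k^4+2k^3$. Split the catalogue into halves $H_1,H_2$, each containing half of the items of each type from every department. A set is feasible if it lies in one half, or if it lies in one department and has at most $k^2+k$ items.

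### C.1 The Adaptive Policy

Each half is a free matroid. Each department is a uniform matroid with $\Delta\le1$ and $\nu_0=k\le\sqrt T$. On any of these, Algorithm 2 with $\delta=1/T$ and a constant fraction of the customers has error $O(\log^3T/\sqrt T)$.

Choose $\gamma=1/m$ between $C_0\log^3T/\sqrt T$ and twice that value, for a large constant $C_0$. If no such $m$ exists, the claim is trivial. Replace $r$ by $r^{(m)}$, at cost $\gamma$. The policy performs at most 24 experiments, with $n=\lfloor T/24\rfloor$ customers each. Every estimate below holds with probability $1-O(1/T)$.

1. Run Algorithm 2 on each half, and display both outputs. This estimates, to within $\gamma$, the best revenue $\theta_0$ attainable inside a half. Choose a positive multiple $\theta$ of $\gamma$ with $\theta_0\le\theta\le\theta_0+3\gamma$.
2. For $a=1,2$, display $S^a=\{i\in H_a:r_i>\theta\}$. For each sale of an item $i$, credit its department with $r_i-\theta$. Shortlist the four departments with the most credit in each display.
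3. Run Algorithm 2 on each shortlisted department. Display each of the at most ten outputs, and return the one with the largest empirical revenue.

If $R^\star<\theta$, an output of step 1 is already $O(\gamma)$-optimal. The same holds if a half attains $R^\star$. Otherwise some department $D$ attains $R^\star\ge\theta$, and we show that it is shortlisted.

Put $w_i=(r_i-\theta)_+v_i$. By (1), $w(H_a)\le\theta$ for both halves, and $w(D)\ge\theta$. So for some $a$,
$$w(D\cap H_a)\ge\theta/2\ge w(H_a)/2.$$
Also $1+v(S^a)\le1+\theta/\gamma\le2\theta/\gamma$. The expected credit of $D$ per customer is therefore at least $\gamma/4$, and at least half the expected total.

Credits lie in $[0,1]$, and $n\gamma$ exceeds a large multiple of $\log T$. By Chernoff bounds, $D$ receives more than a quarter of the total credit, so it is shortlisted. The final sub-optimality is $O(\gamma)$. ∎

### C.2 The Single-Batch Lower Bound

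**Instances.** Premium items have price $1$. The cheap items of department $j$ have price $x_j=\frac12+\frac j{4h}$. These prices are fixed, so the design is independent of the random attractions defined next.

Draw $J$ uniformly from $[h]$, and set
$$\mu=\frac1{64k},\qquad\theta=x_J-\mu,\qquad\epsilon^2=\frac{k^3}{8T\log(1+2h)}\le\frac14.$$

- Each premium item of department $J$ has attraction $(\theta-\mu)/((1-\theta)k^2)$. Their total attraction is at most $3$.
- The cheap items of department $J$ form $k$ fixed pairs. Independently in each pair, a uniformly chosen *good* item has attraction $1/k$, and the other has attraction $(1-\epsilon)/k$.
- The cheap items of departments $j<J$ have attraction $1/k$.
- All other attractions are zero.

Let $S^\star$ consist of the premium and good items of department $J$. By (1), $R(S^\star)=\theta$. Let $W(S)$ be the number of pairs on which $S$ differs from $S^\star$. We claim that every feasible $S$ satisfies
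$$\theta-R(S)\ge\frac{\epsilon\mu}{12k}\,W(S). \tag{12}$$

First suppose that $S$ lies in department $J$. Then $|S|\le|S^\star|$ and $1+v(S)\le6$. The weight $(r_i-\theta)v_i$ is at least $\mu/k$ on $S^\star$, and equals $(1-\epsilon)\mu/k$ on the rest of the department. By (1),
$$6(\theta-R(S))\ge\frac{\epsilon\mu}k|S^\star\setminus S|\ge\frac{\epsilon\mu}{2k}W(S).$$

Any other feasible $S$ contains at most half of the premium items of department $J$. At most $8h\mu+1$ departments $j\le J$ have $x_j>\theta-\mu$. Hence
$$\sum_{i\in S}(r_i-\theta+\mu)v_i\le\frac\theta2+\frac{3\mu}2+4\mu(8h\mu+1)\le\theta-\mu.$$
By (1), $R(S)\le\theta-\mu$. Since $W(S)\le k$, this proves (12).

**Information.** Fix a display $S$. Let $y_j\le2$ be $1/k$ times the number of its cheap items from department $j$. Then $v(S)\ge\frac12(y_1+\dots+y_J)$. By (4), the divergences caused by swapping the two items of a pair, summed over the $k$ pairs, are at most
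$$\frac{2\epsilon^2y_J}{1+v(S)}\le\frac{4\epsilon^2y_J}{1+y_1+\dots+y_J}.$$
Comparison with an integral gives $\sum_{j}y_j/(1+y_1+\dots+y_j)\le\log(1+2h)$. The divergence of the whole sample, averaged over $J$ and the pairs, is therefore at most
$$\frac{4\epsilon^2T\log(1+2h)}{hk}=\frac12.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac12$. An average pair is thus decided wrongly with probability at least $\frac14$, so $\mathbb E\,W(\widehat S)\ge k/4$. By (12),
$$\mathbb E\,\mathrm{SubOpt}(\widehat S)\ge\frac{\epsilon\mu}{48}\ge\frac{c\,N^{1/8}}{\sqrt{T\log N}}.\qquad∎$$
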